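# Tight Finite-Time Bounds for Double Q-learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Double Q-learning was designed to remove the overestimation that makes Q-learning statistically suboptimal. We determine its worst-case time complexity up to logarithmic factors. Synchronous double Q-learning is $\epsilon$-accurate after $\tilde O((1-\gamma)^{-6}\epsilon^{-2})$ iterations, where $\gamma$ is the discount factor. The best earlier bound had exponent 7. Conversely, we construct an MDP of polynomial size on which every nonincreasing learning rate needs $\tilde\Omega((1-\gamma)^{-6}\epsilon^{-2})$ iterations. In the worst case, double Q-learning is therefore slower than vanilla Q-learning by a factor $(1-\gamma)^{-2}$. We also obtain matching bounds for polynomial learning rates, and extend the upper bound to asynchronous sampling.

## 1 Introduction

Q-learning (Watkins and Dayan, 1992) estimates the optimal action-value function of a Markov decision process (MDP) from sampled transitions. Write $H=1/(1-\gamma)$ for the effective horizon. Synchronous Q-learning needs $\tilde\Theta(H^4/\epsilon^2)$ iterations to reach entrywise accuracy $\epsilon$ (Li et al., 2024). This exceeds the minimax rate of Azar et al. (2013) by a factor $H$, and the excess is caused by overestimation.

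Double Q-learning (van Hasselt, 2010) is the standard remedy for overestimation, also in deep reinforcement learning (van Hasselt et al., 2016). It keeps two tables, and each evaluates the action that the other selects.

Xiong et al. (2020) gave its first finite-time bound, for polynomial learning rates. Zhao et al. (2021) obtained $\tilde O(H^7/\epsilon^2)$ with a constant rate, which is the best earlier bound that we know of. These bounds do not say whether double Q-learning is faster or slower than Q-learning, a question raised by Li et al. (2024). *We show that the correct exponent is 6, so that it is slower in the worst case.*

### 1.1 Our contributions

The table lists numbers of iterations without logarithmic factors. Here $L$ is a covering number.

| Setting | Earlier upper bound | New upper bound | New lower bound |
|---|---|---|---|
| Synchronous, $\alpha_t=t^{-\omega}$ | $(H^6/\epsilon^2)^{1/\omega}+H^{1/(1-\omega)}$ (Xiong et al.) | $(H^5/\epsilon^2)^{1/\omega}+H^{1/(1-\omega)}$ | matching |
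| Synchronous, best rate | $H^7/\epsilon^2$ (Zhao et al.) | $H^6/\epsilon^2$ | matching |
| Asynchronous, best rate | $LH^7/\epsilon^2$ (Zhao et al.) | $LH^6/\epsilon^2$ | not studied |

The lower bound is the main contribution. A single MDP defeats all deterministic nonincreasing learning rates. Sampling noise first amplifies a tiny disagreement between the two tables. The disagreement then causes a wrong action choice at every stage of a long path.

### 1.2 Related work

Asymptotic convergence of double Q-learning is due to van Hasselt (2010). Weng et al. (2020) compare its asymptotic mean-squared error with that of Q-learning, on a fixed MDP with a unique optimal policy. Our hard MDP depends on $\epsilon$, so it lies outside that regime. Na and Lee (2024) analyze a modified algorithm that updates both tables at once.

Our upper bound keeps the architecture of Xiong et al. (2020): it bounds the disagreement and the error block by block. Subtracting a filtered noise process is classical (Tsitsiklis, 1994; Even-Dar and Mansour, 2003). The gain comes from a total-variance estimate in the style of Azar et al. (2013) that holds for all actions at once. Peng (2026) uses an essentially equivalent quadratic certificate for vanilla Q-learning, and we do not claim Lemma 3 as new.

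Ren et al. (2021) show that double Q-learning can have non-optimal fixed points when noise of fixed size is added to the Bellman operator. The ladder in our construction is a relative of their two-state example. The backward particle in Appendix C.4 is a device also used by Peng (2026).

## 2 Preliminaries on Q-learning and Double Q-learning

### 2.1 Q-learning

Consider an MDP with finite state space $\mathcal S$, finite action space $\mathcal A$ and discount factor $\gamma\in(0,1)$. Sampling a pair $(s,a)$ returns a reward $R\in[-1,1]$ with mean $r(s,a)$ and a next state $s'\sim P(\cdot|s,a)$. Write $Pf(s,a)=\mathbb E f(s')$, and let $\|\cdot\|$ be the supremum norm. The optimal functions satisfy
$$Q^*=r+\gamma PV^*,\qquad V^*(s)=\max_aQ^*(s,a),\qquad \|Q^*\|\le H.$$
Q-learning moves $Q_t(s,a)$ toward the target $R+\gamma\max_{a'}Q_t(s',a')$.

### 2.2 Double Q-learning

There are two tables $Q^A,Q^B$, initially of norm at most $H$. For $i\in\{A,B\}$, let $\bar i$ be the other index, and put
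$$V_t^i(s)=Q_t^i\Big(s,\arg\max_aQ_t^{\bar i}(s,a)\Big),\qquad U_t=Q_t^A-Q_t^B.$$
Ties go to the action of lowest index.

**Algorithm 1 (van Hasselt, 2010).** At iteration $t=1,2,\dots$:

1. A set $I_t\subseteq\mathcal S\times\mathcal A$ is given, and each pair in it is sampled.
2. A fair coin chooses $i=i_t\in\{A,B\}$.
3. For each $(s,a)\in I_t$, with sample $(R,s')$, set
$$Q_{t+1}^i(s,a)=(1-\alpha_t)Q_t^i(s,a)+\alpha_t\big(R+\gamma V_t^{\bar i}(s')\big).$$
All other entries are unchanged.

Throughout, the learning rates $\alpha_t\in(0,1]$ are deterministic and nonincreasing. Let $\mathcal F_t$ contain $I_t$ and the history before iteration $t$. Given $\mathcal F_t$, the samples have the law of the MDP, and the coin is fair and independent of them.

In the **synchronous** algorithm, $I_t=\mathcal S\times\mathcal A$ and all samples are independent. In the **asynchronous** algorithm, $I_t$ consists of the current pair of a trajectory.

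**Lemma 1.** For all $t,i,s$, we have $\|Q_t^i\|\le H$ and

- (a) $|V_t^A(s)-V_t^B(s)|\le\max_a|U_t(s,a)|$;
- (b) $\|V_t^{\bar i}-V^*\|\le\|Q_t^i-Q^*\|+\|U_t\|$;
- (c) $V_t^i(s)-V^*(s)\le\max_a(Q_t^i-Q^*)(s,a)$.

Part (a) underlies the analyses of van Hasselt (2010) and Xiong et al. (2020). The proof is in Appendix A.

## 3 Main results

### 3.1 Synchronous double Q-learning

Divide the second half of the run into blocks of $O(H/\alpha_T)$ iterations, and let $D_k=16H^22^{-k}$. Two properties hold with high probability while $D_k>\epsilon$, provided that the learning rate is below about $\epsilon^2/H^5$.

**Proposition 1 (informal).** After $k$ blocks, $\|Q_t^A-Q_t^B\|\le D_k/(8H)$.

**Proposition 2 (informal).** After $k$ blocks, $-D_k\le Q_t^i-Q^*\le D_k/(8H)$.

They lead to the upper bound. Put
$$\iota=\ln\frac{4|\mathcal S||\mathcal A|T^3}{\delta},\qquad \kappa=\ln\frac{16H^2}{\epsilon}.$$

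**Theorem 1.** Fix $\gamma,\delta\in(0,1)$ and $\epsilon\in(0,\sqrt H]$. Run synchronous double Q-learning with
$$\alpha_{\lceil T/2\rceil}\le\frac{\epsilon^2}{1200^2H^5\iota},\qquad T\alpha_T\ge108H\kappa.\tag{1}$$
With probability at least $1-\delta$, both tables satisfy
$$\|Q_T^i-Q^*\|\le\epsilon,\qquad Q_T^i\le Q^*+\frac{\epsilon}{8H},\qquad\|Q_T^A-Q_T^B\|\le\frac{\epsilon}{8H}.$$

For the polynomial rate $\alpha_t=t^{-\omega}$ with $\omega\in(0,1)$, condition (1) holds once
$$T\ge\Big(\frac{CH^5\iota}{\epsilon^2}\Big)^{1/\omega}+(108H\kappa)^{1/(1-\omega)},\tag{2}$$
where $C$ is an absolute constant. This improves the first term in Theorem 1 of Xiong et al. (2020) by $H^{1/\omega}$, up to logarithms, and removes their restriction $\gamma>1/3$.

For $\alpha_t\equiv108H\kappa/T$ or $\alpha_t=\min\{1,108H\kappa/t\}$, condition (1) holds once
$$T\ge CH^6\kappa\iota/\epsilon^2.\tag{3}$$

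### 3.2 Asynchronous double Q-learning

**Assumption 1.** Any $L$ consecutive iterations before time $T$ visit every state-action pair.

The covering assumption of Xiong et al. (2020) implies this one, with twice their covering number.

**Theorem 2.** Under Assumption 1, Theorem 1 holds for asynchronous double Q-learning when the second condition in (1) is replaced by $T\alpha_T\ge108LH\kappa$. If Assumption 1 holds only with probability $1-\delta'$, the conclusion holds with probability at least $1-\delta-\delta'$.

Thus $\tilde O(LH^6/\epsilon^2)$ iterations suffice. For polynomial rates, $L$ enters only the second term of (2), whereas the first term of Xiong et al. (2020) contains $L^{4/\omega}$.

### 3.3 A matching lower bound

**Theorem 3.** There is an absolute constant $H_0$ with the following property. Let $\epsilon\in(0,1]$, let $N\ge H^6/\epsilon^2$ be an integer, and put $\ell=\ln N$. Suppose that $H\ge\max\{H_0,\ell^8\}$.

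Then there is an MDP, depending only on $(\gamma,\epsilon,N)$, with at most $N^9$ states, 101 actions and deterministic rewards in $[-1,1]$, on which synchronous double Q-learning started from $Q_1^A=Q_1^B=0$ satisfies
$$\mathbb P(\|Q_T^A-Q^*\|>\epsilon)\ge1/8$$
for every nonincreasing learning rate and every $T$ such that at least one of the following holds:

- (a) $T\le H^6/(\epsilon^2\ell^{15})$;
- (b) $T\le N$ and $\alpha_T\ge\epsilon^2\ell^{15}/H^5$;
- (c) $\sum_{t<T}\alpha_t\le21H$.

The MDP has $\ln(|\mathcal S||\mathcal A|)=O(\ell)$. With $N=\lceil H^6/\epsilon^2\rceil$, part (a) therefore matches (3) up to logarithms. For fixed $\omega$ and $N=\lceil(H^6/\epsilon^2)^{1/\omega}\rceil$, parts (b) and (c) match the two terms of (2). For large $H$, the condition $H\ge\ell^8$ excludes only accuracies that are exponentially small in a power of $H$.

Vanilla Q-learning is $\epsilon$-accurate on the same MDP after $\tilde O(H^4/\epsilon^2)$ iterations. This follows from Theorem 2 of Li et al. (2024), after mapping the rewards affinely to $[0,1]$.

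The lower bound concerns the entrywise error of the last iterate. It makes no claim about the greedy policy, or about MDPs of bounded size. The constant $H_0$ is very large, and we have not optimized it or the logarithms.

### 3.4 Proof sketch of Theorems 1 and 3

**Upper bound.** At learning rate $\alpha$, an entry carries noise of order $\sigma\sqrt\alpha$, where $\sigma^2$ is the variance of its target. The expected discounted sum of $\sigma$ is $O(H^{3/2})$ under any choice of actions. Part I deduces that the disagreement is $\tilde O(H^{3/2}\sqrt\alpha)$. Part II shows that the error is at most $O(H)$ times this bound. Part III runs the induction over blocks. We thus need $\alpha\approx\epsilon^2/H^5$ and $T\approx H/\alpha$.

**Lower bound.** We show that both estimates can be attained in one MDP.

*Part I: Creating a disagreement.* A rare transition out of a two-cycle leaves a tiny but long-lived difference between the tables.

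*Part II: Amplifying it.* A state offers one quiet action with a small reward, and 100 noisy actions. The high table selects a noisy action, while the low table selects the quiet one. Each evaluates the other's choice, so only the high table collects the reward. Over about $H$ layers, the disagreement grows to $u\approx\epsilon/H$. The noise is strong enough for this when $\alpha\gtrsim\epsilon^2/H^5$.

*Part III: Turning it into error.* A path of length about $H$ pays $u/2$ per step and offers an exit at every step. One table always selects the exit, and the other values it at zero. The estimates stay below $u$, although the true value is about $Hu$.

## 4 Conclusion

The worst-case time complexity of synchronous double Q-learning is $\tilde\Theta(H^6/\epsilon^2)$. The algorithm does control overestimation, since its upward error is at most $\epsilon/(8H)$ in Theorem 1. Its underestimation, however, costs a factor $H^2$ relative to Q-learning. It remains open whether the exponent 6 persists with two actions or with a bounded number of states.

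# Supplementary Materials

## A Proof of Lemma 1

Each update is a convex combination of an entry and a target of absolute value at most $1+\gamma H=H$. The norm bound follows by induction.

Let $a^*$ and $b^*$ be greedy at $s$ for $Q_t^A$ and $Q_t^B$, respectively. Then
$$U_t(s,b^*)\le Q_t^A(s,b^*)-Q_t^B(s,a^*)\le U_t(s,a^*),$$
which gives (a). Part (b) follows from $|V_t^{\bar i}(s)-\max_aQ_t^i(s,a)|\le\|U_t\|$. Part (c) follows from $V^*(s)\ge Q^*(s,a)$ for all $a$. ∎

## B Proof of Theorems 1 and 2

We treat any sets $I_t$ that satisfy Assumption 1. The synchronous case is $L=1$. Write $x=(s,a)$, and define
$$\alpha=\alpha_{\lceil T/2\rceil},\qquad\nu=\sqrt{\alpha\iota}\le\frac{\epsilon}{1200H^{5/2}},\qquad\beta_t(x)=\frac{\alpha_t}2\mathbf 1\{x\in I_t\}.$$
Note that $3H\nu\le1$.

Let $m=\lceil\log_2(16H^2/\epsilon)\rceil\le2\kappa$, so that $D_m\le\epsilon<D_{m-1}$. The blocks start at
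$$\tau_k=\lceil T/2\rceil+k\lceil5H\rceil L\lceil2/\alpha_T\rceil.$$
By hypothesis, $\tau_m\le\lceil T/2\rceil+36HL\kappa/\alpha_T\le T$. Until Part III, fix $k<m$ and write $D=D_k$.

### B.1 Part I: Bounding $\|Q_t^A-Q_t^B\|$

**Step 1: Separating the noise.** For $x\in I_t$, put
$$\Gamma_t^i(x)=R+\gamma V_t^{\bar i}(s')-Q_t^i(x),\qquad\zeta_t^i(x)=2\cdot\mathbf 1\{i_t=i\}\Gamma_t^i(x)-\mathbb E[\Gamma_t^i(x)|\mathcal F_t].$$
For $x\notin I_t$, put $\zeta_t^i(x)=0$. Both tables then obey, entrywise,
$$Q_{t+1}^i=(1-\beta_t)Q_t^i+\beta_t\big(r+\gamma PV_t^{\bar i}+\zeta_t^i\big).\tag{4}$$
Here $\mathbb E[\zeta_t^i|\mathcal F_t]=0$ and $|\zeta_t^i|\le6H$.

Let $\sigma(x)^2=\operatorname{Var}(R+\gamma V^*(s'))$ and $\Delta_t=\max_i\|Q_t^i-Q^*\|$. By Lemma 1(b), $\Gamma_t^i(x)$ is within $4\Delta_t$ of the centered variable $R+\gamma V^*(s')-Q^*(x)$. Hence
$$\mathbb E[\zeta_t^i(x)^2|\mathcal F_t]\le2(\sigma(x)+4\Delta_t)^2.\tag{5}$$
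Define $W_{\tau_k}^i=0$ and
$$W_{t+1}^i=(1-\beta_t)W_t^i+\beta_t\zeta_t^i\mathbf 1\{\Delta_t\le D\},\qquad w(x)=2\nu(\sigma(x)+4D+1).$$

**Lemma 2.** For all $i,x$ and $t\in[\tau_k,T]$, we have $\mathbb P(|W_t^i(x)|>w(x))\le2Te^{-\iota}$. This does not use Assumption 1.

*Proof.* Drop $i$ and $x$ from the notation, and let $\lambda=\pm2\iota/w$. Then $|\lambda\beta_t\zeta_t|\le3H\nu\le1$ and $\lambda^2\alpha(\sigma+4D)^2\le\iota$. Use $e^y\le1+y+y^2$ for $|y|\le1$, together with (5) and $2\beta_t\le\alpha$. This gives
$$\mathbb E[e^{\lambda W_{t+1}}|\mathcal F_t]\le e^{(1-\beta_t)\lambda W_t+\beta_t\iota}\le e^{\lambda W_t}+e^\iota.$$
Thus $\mathbb Ee^{\lambda W_t}\le Te^\iota$. Markov's inequality for each sign completes the proof. ∎

**Step 2: Constructing a barrier.**

**Lemma 3.** There is a function $\psi:\mathcal S\to[0,4H^{3/2}]$ such that $\sigma(s,a)+\gamma P\psi(s,a)\le\psi(s)$ for every $(s,a)$.

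*Proof.* Let $Y=H-V^*\in[0,2H]$, and fix $(s,a)$. The inequality $V^*(s)\ge r+\gamma PV^*$ gives $Y(s)-\gamma PY\le2$. Hence $Y(s)^2-(\gamma PY)^2\le8H$, and
$$v:=\operatorname{Var}(\gamma V^*(s'))\le\gamma P(Y^2)-Y(s)^2+8H.$$
It follows that
$$\sigma\le1+\sqrt v\le1+\sqrt H+\frac{v}{4\sqrt H}\le4\sqrt H+\frac{\gamma P(Y^2)-Y(s)^2}{4\sqrt H}.$$
The right side equals $\psi(s)-\gamma P\psi$ for $\psi=4H^{3/2}-Y^2/(4\sqrt H)$. ∎

Set $\phi=2\nu(\psi+H(4D+1))$. Since $\epsilon\le\min\{D,\sqrt H\}$, we obtain
$$w(s,a)+\gamma P\phi(s,a)\le\phi(s),\qquad0\le\phi\le10\nu H^{3/2}+8\nu HD\le\frac{D}{64H}.\tag{6}$$

**Step 3: Contracting over one block.**

**Lemma 4.** Let $G_t$ be real arrays indexed by $x$ or by $(i,x)$, and let $g_t=\max\{0,\max G_t\}$. Suppose that
$$G_{t+1}\le(1-\beta_t)G_t+\gamma\beta_tg_t\qquad(\tau_k\le t<T).\tag{7}$$
Then $g_t\le g_{\tau_k}/8$ for all $t\in[\tau_{k+1},T]$.

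*Proof.* The sequence $g_t$ is nonincreasing. For $t\ge t'$, it follows that
$$G_t-\gamma g_{t'}\le(1-\gamma)g_{t'}\prod_{t'\le n<t}(1-\beta_n).$$
Over $L\lceil2/\alpha_T\rceil$ iterations, every $x$ has $\sum_n\beta_n(x)\ge1$. So $g$ is multiplied by at most $\gamma+(1-\gamma)/e\le1-1/(2H)$. A block contains $\lceil5H\rceil$ such intervals, and $e^{-5/2}<1/8$. ∎

**Step 4: Bounding the disagreement.** Let $\mathcal N_k$ be the event that $|W_t^i|\le w$ for both $i$ and all $t\in[\tau_k,T]$. Let $\mathcal B_k$ be the event that, for the same $i$ and $t$,
$$\Delta_t\le D_k,\qquad\|U_t\|\le\frac{D_k}{8H},\qquad Q_t^i-Q^*\le\frac{D_k}{8H}.$$
On $\mathcal B_k$, the indicator in the definition of $W$ equals one.

**Proposition 1.** On $\mathcal B_k\cap\mathcal N_k$, we have $\|U_t\|\le D_{k+1}/(8H)$ for all $t\in[\tau_{k+1},T]$.

*Proof.* Let $\tilde U_t=U_t-W_t^A+W_t^B$. By (4),
$$\tilde U_{t+1}=(1-\beta_t)\tilde U_t+\gamma\beta_tP(V_t^B-V_t^A).$$
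Put $G_t=|\tilde U_t|-2\gamma P\phi$. By (6), $|U_t(s,a)|\le g_t+2\phi(s)$. Lemma 1(a) then gives $|V_t^A-V_t^B|\le g_t+2\phi$, so (7) holds.

Since $g_{\tau_k}\le D/(8H)$, Lemma 4 yields $\|U_t\|\le3D/(64H)\le D/(16H)$. ∎

### B.2 Part II: Conditionally bounding $\|Q_t^i-Q^*\|$

**Proposition 2.** On $\mathcal B_k\cap\mathcal N_k$, we have $\Delta_t\le D_{k+1}$ and $Q_t^i-Q^*\le D_{k+1}/(8H)$ for both $i$ and all $t\in[\tau_{k+1},T]$.

*Proof.* Let $E_t^i=Q_t^i-Q^*-W_t^i$. By (4),
$$E_{t+1}^i=(1-\beta_t)E_t^i+\gamma\beta_tP(V_t^{\bar i}-V^*).$$
Put $c=\|\phi\|+D/(8H)$ and $G_t^i=|E_t^i|-\gamma Hc$. Since $\gamma H+1=H$, Lemma 1(b) gives
$$\|V_t^{\bar i}-V^*\|\le\|E_t^i\|+c\le g_t+Hc.$$
So (7) holds, with $g_{\tau_k}\le D$. Lemma 4 yields $\Delta_t\le D/8+Hc\le D/2$.

For the one-sided bound, take instead $G_t^i=E_t^i-\gamma P\phi$. By (6), $(Q_t^i-Q^*)(s,a)\le g_t+\phi(s)$. Lemma 1(c) then gives (7), with $g_{\tau_k}\le D/(8H)$. Lemma 4 yields $Q_t^i-Q^*\le D/(32H)$. ∎

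### B.3 Part III: Bounding $\|Q_T^i-Q^*\|$

By Lemma 2 and $m\le T$, all of $\mathcal N_0,\dots,\mathcal N_{m-1}$ hold except with probability at most $4|\mathcal S||\mathcal A|T^3e^{-\iota}=\delta$. The event $\mathcal B_0$ holds by Lemma 1. Propositions 1 and 2 then give $\mathcal B_m$ by induction, and $D_m\le\epsilon$.

Assumption 1 was used only pathwise, in Lemma 4. This gives the last sentence of Theorem 2. ∎

## C Proof of Theorem 3

The notation of Appendix B is not used here. Implicit constants are absolute, and $o(1)$ tends to zero uniformly as $H\to\infty$. Note that $\ell\ge6\ln H$. We take $H_0$ large enough for each of the finitely many estimates below.

Besides the inequalities of Hoeffding and Kolmogorov, we use two classical facts. Let $W$ be a sum of independent centered variables, each bounded by $b$, with total variance $v$.

- Bernstein's inequality: $\mathbb P(|W|\ge y)\le2\exp\big(-y^2/(2v+2by/3)\big)$.
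- The Berry–Esseen theorem: $\sup_y|\mathbb P(W\le y\sqrt v)-\Phi(y)|=O(b/\sqrt v)$, where $\Phi$ is the standard normal distribution function.

### C.1 The hard MDP

Set
$$q=\frac{\ell^6}H,\qquad J=\Big\lfloor\frac H{\ell^4}\Big\rfloor,\qquad u_*=\frac{20\epsilon}J,\qquad\alpha_*=\frac{\epsilon^2\ell^{15}}{8H^5},\qquad\eta=10^{-3}.$$
Let $\mathcal D$ be the set of powers of two in $[\alpha_*,64/H]$. Then $|\mathcal D|=O(\ell)$, and for $\alpha\in\mathcal D$,
$$1-\gamma\le q\le\ell^{-2},\qquad N^{-1/2}\le u_*\le1,\qquad\alpha\ge H/N,\qquad\alpha/q\le64\ell^{-6}.\tag{8}$$

**Absorbing states.** For each number $\rho$ used below, the state $e_\rho$ has one action, with reward $\rho$ and a self-loop.

**Seeds.** For each strength $\rho\in\{1,1/N\}$, there are $N^2$ disjoint pairs $(z,z')$. Both states have one action, with reward zero. The state $z'$ moves to $z$. The state $z$ moves to each of $e_\rho,e_{-\rho}$ with probability $1/(2N)$, and otherwise to $z'$.

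**Towers.** There is one tower for each choice of a seed $(z,z')$ of strength $1/N$, a number $\alpha\in\mathcal D$, and an integer $K\in[1,J-1]$. For $0\le k\le K$, put
$$u_k=u_*(1+q)^{k-K},\qquad\rho_k=\frac{25u_k}{H}\sqrt{\frac q\alpha}.$$
Since $u_*\sqrt{q/\alpha_*}=O(H/\sqrt\ell)$, we have $\rho_k\le1$. A tower has three pieces.

1. The *amplifier* has layers $X_0=\{z\}$ and $X_1,\dots,X_K$, the latter with $N^6$ states each. A state of $X_{k+1}$ has the following actions.
   - Action 0 pays $400qu_k$. It moves to a uniform state of $X_k$ with probability $(1-399q)/\gamma$, and otherwise to $e_0$.
   - Actions $1,\dots,100$ pay zero. Each moves to a uniform state of $X_k$ with probability $1-q$, and to each of $e_{\rho_k},e_{-\rho_k}$ with probability $q/2$.
2. The *ladder* has states $y_1,\dots,y_J$, with $y_0=e_0$. At $y_j$, the action *continue* pays $u_*/2$ and moves to $y_{j-1}$. The action *exit* pays zero and moves to a fixed state $x^*\in X_K$.
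3. The *delay line* has states $d_1,\dots,d_{\lfloor H\rfloor}$, with $d_0=y_J$. The state $d_m$ has one action, which pays zero and moves to $d_{m-1}$.

The number of states is $O(N^8\ell H^2)\le N^9$.

Let $Z_t^i=Q_t^i(e_1)$. This depends only on the coins, and $Q_t^i(e_\rho)=\rho Z_t^i$ by linearity.

Finally, pad every state to 101 actions. The extra actions have the highest indices, pay $-1$ and move to $e_{-1}$. By induction, their entries in $Q_t^i$ equal $-Z_t^i$, and no entry of $Q_t^i$ is smaller. So they are never selected. Their true value is $-H$, so they do not change $V^*$ either. We ignore them from now on.

### C.2 Part I: Creating a disagreement

Write $\Lambda(t',t)=\sum_{t'\le n<t}\alpha_n$, and call this the *mass* of $[t',t)$.

**Step 1: A two-variable recursion.** In the *pair recursion*, a fair coin at time $t$ selects one of two updates of a nonnegative pair $(a,b)$:
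$$a\leftarrow(1-\alpha_t)a+\alpha_t\gamma b\qquad\text{or}\qquad b\leftarrow(1-\alpha_t)b+\alpha_t\gamma a.$$

**Lemma 5.** (i) In one step, $\max\{a,b\}$ does not increase, and $\min\{a,b\}$ is multiplied by at least $1-\alpha_t/H$. The conditional mean of the new sum is $(1-\alpha_t/(2H))(a+b)$.

(ii) Start from $(\xi,0)$ at time $t'$, with rates at most $\alpha$. With probability at least $1-\sqrt\alpha$, for all $t\ge t'$,
$$|a_t-\xi/2|\le\xi\big(\alpha^{1/4}+e^{-\Lambda(t',t)}+\Lambda(t',t)/H\big).$$

*Proof.* Part (i) is immediate from the updates. For (ii), let $(\hat a,\hat b)$ use the same coins and the same start, with $\gamma$ replaced by 1. The sup-distance between the two pairs grows by at most $\alpha_t\xi/H$ at step $t$.

We have $\hat a_t-\hat b_t=\xi\pi_t$, where $\pi_t=\prod_{t'\le n<t}(1-\alpha_n)\le e^{-\Lambda(t',t)}$. The sum $\hat a+\hat b$ has independent symmetric increments $\pm\alpha_t\xi\pi_t$. Their total variance is at most $\alpha\xi^2\sum_t\alpha_t\pi_t\le\alpha\xi^2$. By Kolmogorov's maximal inequality, the sum stays within $\alpha^{1/4}\xi$ of $\xi$ with probability at least $1-\sqrt\alpha$. These three estimates give the claim. ∎

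**Step 2: Excluding small total mass.** The errors $(H-Z_t^A,H-Z_t^B)$ at $e_1$ follow the pair recursion from $(H,H)$. If $\Lambda(1,T)\le21H$, Lemma 5(i) gives $H-Z_T^A\ge He^{-42}>1$. This settles case (c).

From now on, $\Lambda(1,T)>21H$ and (a) or (b) holds. In particular, $T\le N$. Let $t_1$ be the first time with $\Lambda(t_1,T)\le H/2$. Then $\Lambda(t_1,T)>H/2-1$ and $\Lambda(1,t_1)>20H$.

By Lemma 5(i) and Markov's inequality, with probability at least $1-4e^{-10}>0.999$,
$$H/2\le Z_t^i\le H\qquad\text{for both }i\text{ and all }t\ge t_1.\tag{9}$$
This event is determined by the coins before $t_1$.

**Step 3: Striking a seed.** Fix $t_0\in[t_1,T)$. Call a seed of strength $\rho$ *struck at $t_0$* if the sampled successor of $z$ is $e_\rho$ at time $t_0$, and is $z'$ at every other time before $T$. This has probability at least $1/(6N)$ and is independent of the coins. So a struck seed of a given strength exists with probability at least $1-e^{-N/6}$. We take the first one.

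Let $h=i_{t_0}$. For a struck seed, $Q_t^{\bar h}(z)=Q_t^h(z')=0$ for all $t\le T$. The other two entries
$$(a_t,b_t)=\big(Q_t^h(z),Q_t^{\bar h}(z')\big)$$
follow the pair recursion from $(\xi,0)$ at time $t_0+1$, where $\xi=\alpha_{t_0}\gamma\rho Z_{t_0}^{\bar h}$.

This already excludes large rates. Suppose that $\alpha_{t_1}>32/H$, and take $t_0=t_1$ and $\rho=1$. On (9), $\xi>8$. Condition on the samples and on the coins up to $t_1$. By Lemma 5(i), $(a_T+b_T)/\xi$ lies in $[0,2]$ and has mean at least $3/4$. So it is at least $1/4$ with probability at least $2/7$.

The true values at $z$ and $z'$ are zero. Hence, with probability more than $1/4$, one of the tables has error greater than 1. Symmetry between the tables proves the theorem in this case.

**Step 4: Choosing a window.** It remains to treat $\alpha_{t_1}\le32/H$. Rates below $\alpha_*$ contribute mass at most $H/8$ under (a), and none under (b). So for some $\alpha\in\mathcal D$, the times $t\in[t_1,T)$ with $\alpha_t\in(\alpha/2,\alpha]$ have mass $\Omega(H/\ell)$.

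These times form an interval, by monotonicity. Inside it, choose consecutive *epochs* $[\tau_j,\tau_{j+1})$, $0\le j<3J$, each of mass in $[\ell^2,\ell^2+1]$. They fit because their total mass is $O(H/\ell^2)$.

Call the coins *balanced* if each table receives mass at least $\ell^2/4$ in every epoch. By Hoeffding's inequality, this fails with probability at most $6Je^{-\ell^2/16}=o(1)$.

For $t\in[\tau_{j+1},\tau_{3J}]$, unrolling the updates from $\tau_j$ gives
$$Q_t^i(s,a)=\Pi\,Q_{\tau_j}^i(s,a)+\sum_nw_n\big(r(s,a)+\gamma V_n^{\bar i}(s_n')\big).\tag{10}$$
The sum is over $n\in[\tau_j,t)$ with $i_n=i$. The nonnegative weights depend on $i,j,t$ and the coins, but not on $(s,a)$. For balanced coins,
$$\Pi+\sum_nw_n=1,\qquad\Pi\le N^{-\ell/4},\qquad w_n\le\alpha,\qquad\frac\alpha5\le\sum_nw_n^2\le\alpha.\tag{11}$$
Only the last lower bound needs comment. An update maps $S=\sum w_n^2$ to $(1-\alpha_n)^2S+\alpha_n^2$, and $\alpha_n^2\ge\frac\alpha4(1-(1-\alpha_n)^2)$. By induction, $S\ge\frac\alpha4(1-\Pi^2)$.

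**Step 5: Choosing a tower.** Take the first seed of strength $1/N$ that is struck at $\tau_0$. By (8) and (9), $4N^{-2}\le\xi\le32/N<u_*$. Let $K$ be the least positive integer with $u_*(1+q)^{-K}\le\xi/2$. Then
$$K=O(\ell/q)<J,\qquad u_0=(1+o(1))\xi/2,\qquad u_0\ge N^{-2}.$$
We study the tower with this seed and these $\alpha$ and $K$. It is determined by the coins and the seed samples, so the choice is independent of the samples inside all towers.

Let $M_{k,t}^i$ be the average of $V_t^i$ over $X_k$. Call layer $k$ *separated* if there is an index $h$ such that, for all $t\in[\tau_{k+1},\tau_{3J}]$,
$$|M_{k,t}^h-u_k|\le\eta u_k,\qquad|M_{k,t}^{\bar h}|\le\eta u_k,\qquad\max_{i,\;x\in X_k}|V_t^i(x)-M_{k,t}^i|\le\sqrt q\,u_k.\tag{12}$$
By Lemma 5(ii), with conditional probability $1-o(1)$ we have $a_t=(1+o(1))\xi/2$ throughout $[\tau_1,\tau_{3J}]$. This gives (12) for $k=0$, and we have proved the following.

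**Proposition 3.** Let $\mathcal E$ be the event that (9) holds, the coins are balanced, the struck seed exists, and layer 0 of the chosen tower is separated. Then $\mathbb P(\mathcal E)\ge0.999-o(1)$.

### C.3 Part II: Amplifying the disagreement

Let $\mathcal G_k$ be generated by all coins, all seed samples, and all samples in layers $1,\dots,k$ of the chosen tower. It determines the entries of $X_k$ and of the absorbing states at all times.

**Proposition 4.** Let $k<K$. Suppose that $\mathcal E$ holds and layer $k$ is separated. Given $\mathcal G_k$, layer $k+1$ is separated with probability at least $1-1/N$.

*Proof.* All probabilities are conditional on $\mathcal G_k$. Write $u=u_k$, $\rho=\rho_k$ and $g=qu\ge N^{-2}/H$. Fix $t\in[\tau_{k+2},\tau_{3J}]$.

**Step 1: Decomposing the entries.** For $x\in X_{k+1}$, the entry $Q_t^i(x,a)$ depends only on the samples of $(x,a)$ at times when table $i$ is updated. These entries are therefore independent over $(i,x,a)$.

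Apply (10) with $j=k+1$, and put
$$F^i=\frac{\sum_nw_nM_{k,n}^{\bar i}}{1-\Pi},\qquad\mu_0^i=400g+(1-399q)F^i,\qquad\mu_a^i=\gamma(1-q)F^i\quad(a\ge1).$$
The contributions of $e_\rho$ and $e_{-\rho}$ cancel in the mean. Hence
$$Q_t^i(x,a)=\mu_a^i+W_a^i(x)+o(g),\qquad W_a^i(x)=\gamma\sum_nw_n\big(V_n^{\bar i}(s_n')-\mathbb EV_n^{\bar i}(s_n')\big).\tag{13}$$
The remainder is always at most $2H\Pi=o(g)$. The variables $W_a^i(x)$ are centered and independent.

By (12), one table, called *high*, has $|F^i-u|\le\eta u$. The other, called *low*, has $|F^i|\le\eta u$. Since $\gamma(1-q)-(1-399q)\in[397q,399q]$,
$$0\le\mu_0^{\rm high}-\mu_1^{\rm high}\le4g,\qquad399g\le\mu_0^{\rm low}-\mu_1^{\rm low}\le401g.\tag{14}$$

**Step 2: Measuring the noise.** All successor values are at most $\max\{2u,\rho H\}=\rho H$ in absolute value. So each summand of $W_a^i(x)$ is bounded by
$$2\alpha\rho H=50g\sqrt{\alpha/q}=O(g/\ell^3).$$
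For $a\ge1$, (12) gives
$$q\rho^2(Z_n^{\bar i})^2\le\operatorname{Var}V_n^{\bar i}(s_n')\le q\rho^2(Z_n^{\bar i})^2+3qu^2.$$
For $a=0$, this variance is $O(qu^2)$, because the probability of moving to $e_0$ is at most $399q$.

Now $\alpha q\rho^2H^2=625g^2$ and $\alpha qu^2=o(g^2)$. Using (9), (11) and $\gamma^2\ge4/5$, we obtain
$$(5g)^2\le\operatorname{Var}W_a^i(x)\le(26g)^2\quad(a\ge1),\qquad\operatorname{Var}W_0^i(x)=o(g^2).\tag{15}$$

**Step 3: Identifying the selected actions.** Fix $x$. By Chebyshev's inequality, $|W_0^i(x)|\le g/2$ for both $i$ with probability $1-o(1)$. On this event, (13) and (14) have two consequences.

- The high table can select action 0 only if $W_a^{\rm high}(x)\le5g$ for all $a\ge1$.
- The low table can select a nonzero action only if $W_a^{\rm low}(x)\ge398g$ for some $a\ge1$.

By (15) and the Berry–Esseen theorem, these two selections have probabilities at most $\Phi(1)^{100}+o(1)$ and $100\,\Phi(-15)+o(1)$, respectively. Both are below $10^{-7}$.

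The action selected by one table is independent of the other table's entries. Therefore (13) and (14) give
$$|\mathbb EV_t^{\rm high}(x)-\mu_0^{\rm high}|\le10^{-4}g,\qquad|\mathbb EV_t^{\rm low}(x)-\mu_1^{\rm low}|\le10^{-4}g.$$
Moreover,
$$|\mu_0^{\rm high}-u_{k+1}|=(1-399q)|F^{\rm high}-u|\le\eta u,\qquad|\mu_1^{\rm low}|\le\eta u.$$

**Step 4: Averaging over the layer.** For each $i$, the $N^6$ values $V_t^i(x)\in[-H,H]$ are independent. By Hoeffding's inequality, $M_{k+1,t}^i$ is within $10^{-4}g$ of its mean, except with probability at most
$$2\exp\big(-10^{-8}N^2/(2H^4)\big)\le2e^{-N}.$$
Since $\eta u+2\cdot10^{-4}g\le\eta u_{k+1}$, the first two conditions of (12) hold for layer $k+1$, with $h$ the high table.

By Bernstein's inequality, $|W_a^i(x)|\le200g\sqrt\ell$ except with probability at most $N^{-20}$. When all these bounds hold, any two entries of one table on $X_{k+1}$ differ by $O(g\sqrt\ell)$. This is at most $\sqrt q\,u$, because $q\ell\le1/\ell$. The third condition of (12) follows.

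A union bound over $i,x,a$ and at most $N$ times $t$ completes the proof. ∎

Since $K/N=o(1)$, with probability at least $0.999-o(1)$ the event $\mathcal E$ holds and layer $K$ is separated. We work on this event below.

### C.4 Part III: Bounding $\|Q_T^A-Q^*\|$ from below

**Step 1: Underestimation on the ladder.** Write $u=u_K=u_*$. By (10), (11) and (12), there is an index $h$ such that, for all $j\ge1$ and $t\in[\tau_{J+1},\tau_{3J}]$,
$$|Q_t^h(y_j,\text{exit})-u|\le0.01u,\qquad|Q_t^{\bar h}(y_j,\text{exit})|\le0.01u.\tag{16}$$

**Lemma 6.** For $0\le j\le J$ and $t\in[\tau_{J+j},\tau_{3J}]$, we have $|V_t^{\bar h}(y_j)|\le0.01u$ and $0\le V_t^h(y_j)\le u$.

*Proof.* Both values vanish at $y_0$. Assume the claim for $j-1$. For $t\in[\tau_{J+j},\tau_{3J}]$, identity (10) gives
$$0.48u\le Q_t^h(y_j,\text{continue})\le0.52u,\qquad Q_t^{\bar h}(y_j,\text{continue})\ge0.48u.$$
By (16), table $h$ selects *exit* and table $\bar h$ selects *continue*. Thus $V_t^{\bar h}(y_j)=Q_t^{\bar h}(y_j,\text{exit})$ and $V_t^h(y_j)=Q_t^h(y_j,\text{continue})$, which gives the claim for $j$. ∎

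The policy that always continues earns $\frac u2\sum_{j<J}\gamma^j\ge uJ/4$ from $y_J$. Consequently,
$$V^*(y_J)\ge uJ/4,\qquad V_t^i(y_J)\le u\quad\text{for both }i\text{ and all }t\in[\tau_{2J},\tau_{3J}].\tag{17}$$

**Step 2: Carrying the error to time $T$.** Introduce a particle with initial label $A$ that scans the times $n=T-1,\dots,1$. If its label equals $i_n$, it *jumps* with probability $\alpha_n$, using auxiliary randomness. Each jump switches its label.

Let $n_m$ be the time of the $m$th jump, and let $j_m$ be the label after that jump. Unrolling the updates on the delay line gives
$$Q_T^A(d_m)=\gamma^m\,\mathbb E'\big[V_{n_m}^{j_m}(y_J)\,\mathbf 1\{\text{there are at least }m\text{ jumps}\}\big].\tag{18}$$
Here $\mathbb E'$ averages only over the auxiliary randomness.

When the particle reaches time $n$, its label depends only on later times, and so is independent of $i_n$. Under the joint law of the coins and the particle, the jump indicators are therefore independent Bernoulli variables with means $\alpha_n/2$.

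The expected numbers of jumps in $[\tau_{2J},T)$ and in $[\tau_{3J},T)$ are
$$\lambda_1=\tfrac12\Lambda(\tau_{2J},T)\le H/4,\qquad\lambda_2=\tfrac12\Lambda(\tau_{3J},T)\le\lambda_1-J\ell^2/2.$$
Choose $m=\lceil(\lambda_1+\lambda_2)/2\rceil\in[1,H/2]$. The $m$th jump occurs in $[\tau_{2J},\tau_{3J})$ unless one of the two counts deviates from its mean by $\Omega(H/\ell^2)$. By Bernstein's inequality and $H\ge\ell^8$, this exception has probability at most $4e^{-\Omega(H/\ell^4)}\le N^{-2}$.

By Markov's inequality, with probability at least $1-1/N$ over the coins, the exception has conditional probability at most $1/N$. In that case, (17) and (18) give
$$Q_T^A(d_m)\le\gamma^m(u+H/N)\le2\gamma^mu.$$
On the other hand, $Q^*(d_m)=\gamma^mV^*(y_J)$ and $\gamma^m\ge1-m/H\ge1/2$. Therefore, with probability at least $0.999-o(1)$,
$$Q^*(d_m)-Q_T^A(d_m)\ge\frac u2\Big(\frac J4-2\Big)\ge\frac{uJ}{10}=2\epsilon.$$
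This settles the last case and proves Theorem 3. ∎
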